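\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\V}{\boldsymbol{V}}
\newcommand{\U}{\boldsymbol{U}}
\newcommand{\Z}{\boldsymbol{Z}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Similar Pseudo Items: The Exact Price of Privacy in Federated Recommendation with Random High-Dimensional Features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In federated recommendation, a client hides the items it has rated by uploading them together with pseudo items. To reduce noise, FedRec+ picks the pseudo items most similar to the rated ones. We determine how much similarity is compatible with privacy when the server knows the item features. In our model, $M\to\infty$ items have independent uniform features on the unit sphere in dimension $d\gg\log M$. A client rates $n\le M^{1-\delta}$ uniformly random items and uploads $kn$ items, for fixed $k\ge3$ and $\delta>0$. We measure similarity to the nearest rated item by a gain, a rescaled squared cosine that tends to $0$ for random pseudo items and to $1$ for the most similar ones. If the server may name a rated item with probability at most $\beta\in[1/k,1]$, the largest mean gain tends to $(1+(k-2)\beta)/(k-1)$. Both the attack and the matching selection rule run in polynomial time. In particular, picking the most similar items reveals a rated item with probability tending to one. We then use random lifts of the complete graph to construct a rule, not known to be efficient, under which each uploaded item is rated with posterior probability exactly $1/k$ and almost every pseudo item has cosine similarity $(1+o(1))\sqrt{(2/d)\log(n^{1-2/k}M^{2/k})}$. This value is optimal. For $n=M^\gamma$ with $0<\gamma<1$, no partition of the catalog into anonymity groups of size $k$ gives the same guarantee.
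\end{abstract}

\section{Introduction}

A federated recommendation system (FRS) trains a shared model while the ratings stay on the users' devices~\cite{survey}. This alone does not hide which items were rated, because a client's update is supported on exactly those items. A cheap remedy is to give virtual ratings to some unrated items and to upload their gradients too~\cite{fedrec}. These pseudo items provide cover, but their virtual ratings add noise to the training.

Wang, Wang, Leng and Tang~\cite{fedrecplus} proposed FedRec+ to reduce this noise without communication between clients. A client selects the unrated items whose features have the largest cosine similarity to its rated items, so that its real ratings are good guesses for the missing ones. Noise enters their convergence bound through $(1-\alpha)^2\rho^2$, where $\alpha$ is the fraction of uploaded items that are rated and $\rho$ bounds the error of a pseudo gradient. Similarity is their means of making $\rho$ small.

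However, similarity also carries information. A rated item that is surrounded by its nearest neighbors stands out from them, and \cite{fedrecplus} proves no privacy guarantee for its selection rule. How far the method can be improved therefore depends on two questions: \emph{(1) How similar can pseudo items be at a given level of leakage? (2) Can the best private level of similarity be given to almost all pseudo items at once?}

We answer both questions asymptotically in a random model. There are $M$ items with public, independent, uniform unit features in dimension $d\gg\log M$. The client rates $n\le M^{1-\delta}$ uniformly random items, and $k=1/\alpha\ge3$ is a fixed integer. The answer is easiest to read in terms of rank in the similarity list of the nearest rated item. Up to factors $M^{o(1)}$, FedRec+ works at rank $1$ and a random pseudo item has rank $M/n$. The best rank that a private rule can give to almost all pseudo items is
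\begin{align*}
(M/n)^{1-2\alpha}.
\end{align*}

Within this model, we make three contributions.
\begin{itemize}[leftmargin=*]
\item We find the exact trade-off between the probability that the server names a rated item and the mean gain, a rescaled squared similarity. The lower bound on leakage comes from one attack that needs only the uploaded indices and their features. It works against every selection rule without knowing the rule.
\item We show that the selection rule of FedRec+ exposes a rated item with probability $1-o(1)$. If each rated item picks its own neighbors, the server recovers almost the whole rated set.
\item We construct a perfectly private rule that gives the optimal similarity to almost all pseudo items. The construction is information-theoretic. For $n=M^\gamma$ with $0<\gamma<1$, we prove that partitioning the catalog into groups of size $k$ cannot match it.
\end{itemize}

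\subsection{Related Work}

\paragraph{FRS with Pseudo Items}
FedRec~\cite{fedrec} samples pseudo items at random, and FedRec++~\cite{fedrecpp} cancels their noise with the help of other clients. FedGNN~\cite{fedgnn} also samples at random and measures protection by the ratio of uploaded to rated items. Our results show that this ratio does not measure protection once the selection depends on similarity. Yuan et al.~\cite{yuan} demonstrate empirically that uploaded parameters reveal interactions. To our knowledge, no earlier work bounds the similarity that all private pseudo-item rules can reach.

\paragraph{Anonymity with Decoys}
The closest idea comes from location privacy. Kalnis et al.~\cite{kalnis} observed that a user cloaked by its nearest neighbors tends to be the central one, and they repaired this with fixed groups. Fixed groups of similar records also underlie microaggregation~\cite{micro}, and Aggarwal~\cite{aggarwal} showed that $k$-anonymity loses much information in high dimension. Regular graphs replace disjoint groups in \cite{wong,bmatching}, whereas partitions are optimal for a matching-count criterion that ignores similarity~\cite{infeld}. Khouzani and Malacaria~\cite{khouzani} minimize the leakage of one secret when only the size of its cloak is constrained. Houssiau et al.~\cite{houssiau} relate several privacy requirements for artificial queries. In our problem the secret is a large set, and a pseudo item may resemble any of its members. This freedom produces the dependence on $n$.

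\paragraph{Proof Techniques}
For $n=1$, our exponent $2/k$ is the familiar threshold exponent for tiling a random graph with $k$-cliques~\cite{jkv}. For general $n$ we use the random lifts of Amit and Linial~\cite{lifts}. Our overlap estimate follows the spread method~\cite{fknp} and its truncated second-moment form~\cite{mnsz}. We make an approximate marginal exact through the transportation inequalities of Marton~\cite{marton} and Talagrand~\cite{talagrand}. Such a correction step is used in source coding by Saldi, Linder and Y\"uksel~\cite{saldi}.

\section{SYSTEM MODEL and ALGORITHM}

This section defines leakage (Sec.~\ref{sec:setup}) and gain (Sec.~\ref{sec:gain}). It then describes the attack (Sec.~\ref{sec:attack}) and two ways to obtain perfect privacy (Sec.~\ref{sec:private}).

\textbf{Notations:} The catalog is $[M]=\{1,\dots,M\}$. Item $i$ has a unit feature vector $\V_i\in\mathbb{R}^d$, and $\V=(\V_i)_{i\in[M]}$. The rated, pseudo and uploaded sets of a client are $S$, $P$ and $T=S\cup P$. Their sizes are $n$, $(k-1)n$ and $kn$. Logarithms are natural, $y_+=\max\{y,0\}$, and
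\begin{align*}
\Lambda=\log(M/n).
\end{align*}
For symmetric weights $x_{ij}$, we write $x[A]$ for the sum over unordered pairs of distinct items in $A$, and $x(A,B)$ for the sum between disjoint sets $A$ and $B$. A graph $J$ is identified with its edge set, and $x(J)$ is the sum over its edges.

\subsection{Problem Setup}\label{sec:setup}

In federated matrix factorization with pseudo items, the client uploads one gradient for each item of $T$. The server therefore sees $T$. We assume that it also knows $\V$. In FedRec+ the features are encodings of the item factors, which the server stores.

A \emph{rule} is a randomized map from $(\V,S)$ to a set $T\supseteq S$ of size $kn$. Its \emph{leakage} is the probability that the server's best guess is a rated item:
\begin{align}
\beta=\E\max_{i\in T}\PP(i\in S\mid \V,T).
\end{align}
A uniform guess from $T$ shows that $\beta\ge1/k$. We call the rule \emph{perfectly private} if $\beta=1/k$. Equivalently, each uploaded item is rated with posterior probability exactly $1/k$. Uniformly random pseudo items have this property when $S$ is uniform and independent of $\V$.

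\subsection{Feature Similarity and Gain}\label{sec:gain}

A pseudo item takes its virtual rating from a rated item that resembles it. We therefore score $j\in P$ by
\begin{align*}
s_j=\max_{i\in S}\langle\V_i,\V_j\rangle,\qquad
\bar s=\E\,\frac1{|P|}\sum_{j\in P}s_j .
\end{align*}
The trade-off becomes linear after a change of scale. Put $w_{ij}=\frac d2(\langle\V_i,\V_j\rangle_+)^2$ and $w_j=\max_{i\in S}w_{ij}$. The \emph{gain} of a pair is
\begin{align}\label{eq:gain}
g_{ij}=\frac{(\min\{w_{ij},\log M\}-\log n)_+}{\Lambda}\in[0,1].
\end{align}
The gain of a pseudo item and the mean gain of a rule are
\begin{align*}
g_j=\max_{i\in S}g_{ij},\qquad \bar g=\E\,\frac1{|P|}\sum_{j\in P}g_j .
\end{align*}
In our model, the expected number of items with gain at least $g\in(0,1)$ to a given item is $(M/n)^{1-g+o(1)}$, by \eqref{eq:tail2} below. Thus the gain measures similarity rank on a logarithmic scale.

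We cover two readings of the selection step of FedRec+. The \emph{global top rule} takes the $(k-1)n$ unrated items with the largest $s_j$. In the \emph{itemwise top rule}, the rated items take turns, and each adds its $k-1$ most similar unrated items that are still unused.

\subsection{The Excess-Degree Attack}\label{sec:attack}

Algorithm~\ref{alg:attack} looks for uploaded items whose total gain to the other uploaded items exceeds one. It takes $\mathcal O(k^2n^2d)$ arithmetic operations.

\begin{algorithm}[t]
\caption{Excess-degree attack}\label{alg:attack}
\begin{algorithmic}[1]
\Require Uploaded set $T$, its features, $n$, $M$, and $\eta\in(0,1)$.
\Ensure A guess for a rated item.
\State Set $x_{ij}=(g_{ij}-\eta)_+$ for all distinct $i,j\in T$.
\For{each $i\in T$}
\State Set $D_i=\sum_{j\in T\setminus\{i\}}x_{ij}$ and $h_i=(D_i-1)_+$.
\EndFor
\State Output $i$ with probability proportional to $h_i$. If every $h_i$ is zero, output a uniform element of $T$.
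\end{algorithmic}
\end{algorithm}

The reason for subtracting one is a budget constraint, proved in Lemma~\ref{lem:budget}: each item added to $S$ can pay for about one unit of weight. The next lemma shows that a rule which spends this budget on similarity to $S$ leaves little excess degree on $P$. Write $h(A)=\sum_{i\in A}h_i$.

\begin{lemma}\label{lem:excess}
Suppose that $x[S\cup B]\le|B|+\eta n$ for every $B\subseteq P$. Then
\begin{align*}
h(S)\ge x(S,P)-n,\quad h(P)\le|P|-x(S,P)+2\eta n.
\end{align*}
\end{lemma}

\begin{proof}
The first inequality follows from $h_i\ge D_i-1$. For the second, let $B=\{j\in P:D_j>1\}$ and $L=P\setminus B$. Then
\begin{align*}
h(P)=2x[B]+x(B,S)+x(B,L)-|B|.
\end{align*}
Adding $x(S,P)=x(B,S)+x(L,S)$ gives
\begin{align*}
h(P)+x(S,P)&\le 2x[S\cup B]+x(L,S\cup B)-|B|\\
&\le 2|B|+2\eta n+|L|-|B|,
\end{align*}
where the last step uses $D_j\le1$ on $L$. The right side equals $|P|+2\eta n$.
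\end{proof}

\subsection{Perfectly Private Rules}\label{sec:private}

A \emph{block rule} partitions the catalog into blocks of size $k$, using $\V$ but not $S$. The client uploads every block that meets $S$, and adds uniformly random blocks until it has $n$ of them. This is the usual form of $k$-anonymity.

The \emph{path rule} is the following block rule. Split $[M]$ into $k$ fixed parts of equal size. Between each two consecutive parts, take a perfect matching of maximum total gain. The union of these matchings consists of $M/k$ paths, which are the blocks. This takes polynomial time.

A \emph{layer coupling} is a joint law of $(\V,S_1,\dots,S_k)$ such that the sets $S_a$ are disjoint and each pair $(\V,S_a)$ has the law of $(\V,S)$. Draw an independent uniform index $a^*\in[k]$. The associated rule is the conditional law of $\bigcup_aS_a$ given $(\V,S_{a^*})$.

\begin{lemma}\label{lem:private}
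Let $S$ be uniform and independent of $\V$. Every block rule, and the rule of every layer coupling, is perfectly private.
\end{lemma}

\begin{proof}
For a block rule, condition on $\V$ and the partition. The law of $(S,T)$ is invariant under all permutations that map blocks to blocks. Those that preserve $T$ act transitively on $T$. Hence the posterior is constant on $T$, and it sums to $n$.

For a layer coupling, $(\V,S,T)$ has the law of $(\V,S_{a^*},\bigcup_aS_a)$. Each uploaded item lies in exactly one layer, and $a^*$ is uniform given $(\V,S_1,\dots,S_k)$.
\end{proof}

\section{Theoretical analysis}

All limits are taken as $M\to\infty$, under the following assumptions.

\begin{assumption}[Random Features]\label{as:features}
The vectors $\V_1,\dots,\V_M$ are independent and uniform on the unit sphere of $\mathbb R^d$.
\end{assumption}

\begin{assumption}[Scaling]\label{as:scaling}
The integer $k\ge3$ and the number $\delta\in(0,1)$ are fixed. Moreover, $k$ divides $M$, $1\le n\le M^{1-\delta}$, and $d/\log M\to\infty$.
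\end{assumption}

\begin{assumption}[Rated Set]\label{as:rated}
The set $S$ is a uniform $n$-subset of $[M]$, independent of $\V$.
\end{assumption}

Thus $\delta\log M\le\Lambda\le\log M$. The ratio $d/\log M$ may grow arbitrarily slowly, and $n$ may be much larger than $d$.

\begin{theorem}[Exact trade-off]\label{thm:tradeoff}
Under Assumptions~\ref{as:features}--\ref{as:rated}, for every fixed $\beta_0\in[1/k,1]$,
\begin{align}\label{eq:line}
\sup_{\text{rules with }\beta\le\beta_0}\bar g\ \longrightarrow\ \frac{1+(k-2)\beta_0}{k-1}.
\end{align}
A random choice between the global top rule and the path rule attains the limit.
\end{theorem}

The converse part holds even when the rated set depends moderately on the features.

\begin{theorem}[Leakage lower bound]\label{thm:attack}
Under Assumptions~\ref{as:features} and~\ref{as:scaling}, let $S$ be any random $n$-set with mutual information $I(S;\V)=o(n\log M)$. Fix $\eta\in(0,1)$. Algorithm~\ref{alg:attack} outputs a rated item with probability at least
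\begin{align}
\frac{(k-1)\bar g-1}{k-2}-4\eta-o(1),
\end{align}
uniformly over all rules. The rule may also use the ratings and messages from other clients.
\end{theorem}

For example, the information condition holds if $S$ is drawn uniformly from a feature-dependent pool of $M'=M^{1-o(1)}$ items. Indeed, then $I(S;\V)\le\log\binom Mn-\log\binom{M'}n=o(n\log M)$.

\begin{corollary}[Leakage of FedRec+]\label{cor:fedrec}
Under Assumptions~\ref{as:features}--\ref{as:rated}, both top rules have $\bar g\to1$ and $\beta\to1$. For the itemwise rule and fixed $\eta\in(0,1/4)$, the set $\hat S=\{i\in T:D_i\ge3/2\}$ satisfies
\begin{align*}
\E|\hat S\,\triangle\,S|\le2(k+1)\eta n+o(n).
\end{align*}
\end{corollary}

At perfect privacy, \eqref{eq:line} equals $2/k$. The path rule reaches this mean unevenly: a fraction $2/k$ of its pseudo items have gain near one, and the others have gain near zero. The next theorem spreads the same total over almost all of them.

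\begin{theorem}[Lift rule]\label{thm:lift}
Under Assumptions~\ref{as:features}--\ref{as:rated}, there is a perfectly private rule with
\begin{align*}
\E\,\frac1{|P|}\sum_{j\in P}\Big|g_j-\frac2k\Big|\longrightarrow0 .
\end{align*}
\end{theorem}

\begin{corollary}[Optimal cosine similarity]\label{cor:cosine}
Under Assumptions~\ref{as:features}--\ref{as:rated}, let
\begin{align}\label{eq:sstar}
s^*=\sqrt{\frac2d\Big(\log n+\frac2k\log\frac Mn\Big)}.
\end{align}
Every rule with $\beta\le1/k+o(1)$ has $\bar s\le(1+o(1))s^*$. The lift rule has $\bar s=(1+o(1))s^*$.
\end{corollary}

\begin{proposition}[Blocks do not suffice]\label{prop:blocks}
Under Assumptions~\ref{as:features}--\ref{as:rated}, let $n=M^{\gamma+o(1)}$ with $0<\gamma<1$, and fix $\eps>0$. For every block rule, the expected fraction of pseudo items with
\begin{align*}
w_j\le(\max\{\gamma,2/k\}+\eps)\log M
\end{align*}
is at least $\frac{2}{k(k-1)}-o(1)$.
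\end{proposition}

Under the lift rule, $w_j/\log M$ tends to $\gamma+\frac2k(1-\gamma)$ for almost all pseudo items. This is strictly larger than both $\gamma$ and $2/k$.

\begin{remark}[Effect on noise]
Suppose that the ratings are $r_i=\langle\U,\V_i\rangle$, where $\E\,\U\U^\top=I$ and $\U$ is independent of $(\V,S,T)$. Copying the rating of the nearest rated item then has mean squared error $2-2\bar s$. Corollary~\ref{cor:cosine} gives the largest noise reduction that a private choice of $T$ allows, with its leading constant. All cosines tend to zero under Assumption~\ref{as:scaling}, so this reduction is small for every rule.
\end{remark}

\begin{remark}[Hiding the virtual ratings]
Our leakage concerns the index set, and copied ratings may reveal more. This can be avoided if the full rating vector has a known law given $\V$ and is conditionally independent of $(S,T)$. Draw the virtual ratings from the conditional law of $r_P$ given $(\V,r_S)$. The ratings used on $T$ then have the law of $r_T$ given $\V$, whatever $S$ is. Thus they leave the posterior of $S$ unchanged, as do gradients that treat all items of $T$ alike. The mean squared error is twice the conditional variance, the usual cost of posterior sampling~\cite{blau}. The set $T$ and the virtual ratings must be drawn once and reused in all rounds.
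\end{remark}

\emph{Proof Outline:} Lemma~\ref{lem:moment} shows that similarities along a sparse graph have nearly the exponential moments of independent ones. It yields the budget constraint of Lemma~\ref{lem:budget}, and hence the attack. For the lift rule, Lemma~\ref{lem:plant} shows that planting a random lift around a given rated set changes the law of the features by only $o(n)$ in relative entropy. Transportation inequalities then turn the planted model into an exact layer coupling. The complete proofs follow.

\subsection{Proof of the Lower Bound}

Given $\V_i$, the product $\langle\V_i,\V_j\rangle$ has the law of $z_1/\|\boldsymbol z\|$, where $\boldsymbol z\sim\mathcal N(0,I_d)$. We use two standard estimates:
\begin{align}
\PP(w_{ij}>t)&\le e^{-t} &&\text{for }t\ge0,\label{eq:tail1}\\
\PP(w_{ij}\ge t)&=e^{-(1+o(1))t} &&\text{for }t=\Theta(\log M).\label{eq:tail2}
\end{align}
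The first is the spherical cap bound~\cite[Lemma 2.2]{ball}. For the lower bound in the second, require that $z_1\ge\sqrt{2(1+\eps)t}$ and that the other coordinates have squared norm at most $d$. Then use $t=o(d)$ and let $\eps\to0$. By \eqref{eq:tail1}, uniformly random pseudo items have $\E(w_j-\log n)_+\le1$ under Assumption~\ref{as:rated}, so their mean gain is at most $1/\Lambda$.

Let $\mu=\sqrt{6\log M/d}=o(1)$. Let $\mathcal E_0$ be the event that $|\langle\V_i,\V_j\rangle|\le\mu$ for all $i\ne j$. By \eqref{eq:tail1}, $\PP(\mathcal E_0)\ge1-1/M$.

A graph is \emph{$r$-degenerate} if its vertices can be ordered so that each has at most $r$ earlier neighbors. This holds whenever every subgraph has average degree at most $r$.

\begin{lemma}[Exponential moment]\label{lem:moment}
Fix $r\ge1$ and $\theta\in(0,1)$. For large $M$, every $r$-degenerate graph $J$ on $[M]$ satisfies
\begin{align*}
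\E\big[\mathbf 1_{\mathcal E_0}\,e^{(1-\theta)w(J)}\big]\le(2/\theta)^{|J|}.
\end{align*}
\end{lemma}

\begin{proof}
Let $j$ be the last vertex in the ordering, with $r'\le r$ neighbors. Replace $\mathcal E_0$ by the weaker event that the earlier vertices have pairwise products at most $\mu$ in absolute value. Condition on their features. On this event, the matrix $Q=\sum_{i:\,ij\in J}\V_i\V_i^\top$ has rank at most $r'$ and norm at most $1+r\mu\le1+\theta/2$.

Write $\V_j=\boldsymbol z/\|\boldsymbol z\|$. The norm is independent of $\V_j$ and $\E\|\boldsymbol z\|^2=d$. Jensen's inequality therefore gives
\begin{align*}
\E\,e^{(1-\theta)\frac d2\V_j^\top Q\V_j}
&\le\E\,e^{\frac{1-\theta}2\boldsymbol z^\top Q\boldsymbol z}\\
&=\det(I-(1-\theta)Q)^{-1/2}\le(2/\theta)^{r'/2}.
\end{align*}
Since $\sum_{i:\,ij\in J}w_{ij}\le\frac d2\V_j^\top Q\V_j$, we may remove $j$ at this cost and repeat.
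\end{proof}

\begin{lemma}[Similarity budget]\label{lem:budget}
Assume the hypotheses of Theorem~\ref{thm:attack}, and put $x_{ij}=(g_{ij}-\eta)_+$ on all pairs. With probability $1-o(1)$,
\begin{align}\label{eq:budget}
x[S\cup B]\le|B|+\eta n
\end{align}
holds for all $B\subseteq[M]\setminus S$ with $|B|\le(k-1)n$.
\end{lemma}

\begin{proof}
Set $\theta=\eta\delta/2$, $q=\lceil2/\theta\rceil$ and $\kappa=(2/\theta)M^{-\theta}$. Let $\Gamma$ be the graph of pairs with $x_{ij}>0$. For such a pair, $\eta\Lambda\ge2\theta\log M$ gives
\begin{align*}
\Lambda x_{ij}&=\min\{w_{ij},\log M\}-\log n-\eta\Lambda\\
&\le(1-\theta)w_{ij}-\log n-\theta\log M .
\end{align*}
By Lemma~\ref{lem:moment}, every $2q$-degenerate graph $J$ thus satisfies
\begin{align}\label{eq:graphmoment}
\E\big[\mathbf 1_{\mathcal E_0}\mathbf 1\{J\subseteq\Gamma\}\,e^{\Lambda x(J)}\big]\le(\kappa/n)^{|J|}.
\end{align}

We first exclude dense subgraphs. Let $\mathcal E_1$ be the event that every set of $v$ items, $1\le v\le kn$, spans fewer than $qv$ edges of $\Gamma$. If it fails, take a minimal violating set and keep exactly $qv$ of its edges. The resulting graph is $2q$-degenerate. There are at most $M^v\binom{v^2}{qv}\le M^v(ekn)^{qv}$ such graphs with $v$ vertices. As $\kappa^q=\mathcal O(M^{-2})$, \eqref{eq:graphmoment} gives
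\begin{align*}
\PP(\mathcal E_0\setminus\mathcal E_1)\le\sum_{v\ge1}\big(M(ek\kappa)^q\big)^v=o(1).
\end{align*}

Let $\mathcal B$ be the event that $\mathcal E_0\cap\mathcal E_1$ holds and \eqref{eq:budget} fails for some $B$. Suppose first that $S$ is a fixed set. On $\mathcal E_1$, the subgraph $J$ of $\Gamma$ induced by $S\cup B$ is $2q$-degenerate. Apply Markov's inequality to \eqref{eq:graphmoment}, and sum over $B$ and over graphs $J$ on $S\cup B$:
\begin{align*}
\PP(\mathcal B)&\le\sum_B e^{-\Lambda(|B|+\eta n)}\sum_J(\kappa/n)^{|J|}\\
&\le e^{-\eta n\Lambda}\,(1+n/M)^M(1+\kappa/n)^{k^2n^2}\le e^{-\eta n\Lambda/2}
\end{align*}
for large $M$. Hence the same bound holds under the product of the marginal laws of $S$ and $\V$. Under their joint law, the data-processing inequality for the indicator of $\mathcal B$ gives
\begin{align*}
\PP(\mathcal B)\le\frac{I(S;\V)+\log2}{\eta n\Lambda/2}=o(1).
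\end{align*}
Together with $\PP(\mathcal E_0\cap\mathcal E_1)\to1$, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:attack}]
The event of Lemma~\ref{lem:budget} covers all possible sets $T$ at once, so it does not matter how $T$ is chosen. Put $G=\sum_{j\in P}(g_j-\eta)$, and note that $x(S,P)\ge G$. On that event, Lemma~\ref{lem:excess} gives
\begin{align}\label{eq:hbounds}
h(S)\ge G-n,\qquad h(P)\le(k-1)n-G+2\eta n .
\end{align}
If $G>n$, the attack succeeds with probability
\begin{align*}
\frac{h(S)}{h(S)+h(P)}\ge\frac{G-n}{(k-2+2\eta)n}.
\end{align*}
If $G\le n$, the right side is a trivial lower bound. It never exceeds one, so the overall success probability is at least
\begin{align*}
\frac{(k-1)(\bar g-\eta)-1}{k-2+2\eta}-o(1).
\end{align*}
This fraction falls short of $((k-1)\bar g-1)/(k-2)$ by at most $\eta(k+1)/(k-2)\le4\eta$.
\end{proof}

\subsection{The Top Rules and the Path Rule}

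Fix $\eps\in(0,\delta)$. Call $i$ and $j$ \emph{neighbors} if $w_{ij}\ge(1-\eps)\log M$. Neighbors have gain at least $1-\eps/\delta$. By \eqref{eq:tail2}, two items are neighbors with probability $p=M^{-1+\eps+o(1)}$, so $np\to0$. Given the feature of one item, the other items are its neighbors independently with probability $p$.

\begin{proof}[Proof of Corollary~\ref{cor:fedrec}]
Condition on $S$. An unrated neighbor of $i\in S$ is \emph{exclusive} if it has no other rated neighbor. The number of unrated neighbors of $i$ is $\mathrm{Bin}(M-n,p)$. The expected number that are not exclusive is at most $Mnp^2=o(Mp)$. Call $i$ \emph{rich} if it has at least $3(k-1)$ exclusive neighbors. Each rated item is then rich with probability $1-o(1)$.

Say that a rated item \emph{fails} if it picks a non-neighbor in the itemwise rule, and let $u$ be the number of failures. A rich item fails only if more than $2(k-1)$ of its exclusive neighbors were taken earlier. The items that took them have also failed. Failing items take $(k-1)u$ items in total, and sets of exclusive neighbors are disjoint. So at most $u/2$ failing items are rich, and $\E u=o(n)$.

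Since $\eps$ is arbitrary, $\bar g\to1$ for the itemwise rule. The global rule maximizes $\sum_{j\in P}g_j$, so it also has $\bar g\to1$. Theorem~\ref{thm:attack} with arbitrarily small $\eta$ gives $\beta\to1$.

For the last claim, choose $\eps$ with $\eps/\delta+\eta\le1/4$. A rated item that does not fail has $D_i\ge\frac34(k-1)\ge\frac32$. Hence $\E|S\setminus\hat S|=o(n)$. Also $|\hat S\cap P|\le2h(P)$ and $|\hat S\cap P|\le kn$. By \eqref{eq:hbounds}, which holds with probability $1-o(1)$, we get $\E|\hat S\cap P|\le2(k+1)\eta n+o(n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
The upper bound is Theorem~\ref{thm:attack} with arbitrarily small $\eta$.

For the path rule, consider the bipartite neighbor graph between two consecutive parts. By the Chernoff bound, all its degrees are $(1+o(1))pM/k$ with probability $1-o(1)$. By K\H{o}nig's theorem, its edges split into as many matchings as the maximum degree. One of these has $(1-o(1))M/k$ edges. Since $\eps$ is arbitrary, the edges of the paths have expected average gain $1-o(1)$.

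There are $2(k-1)M/k$ ordered pairs $(i,j)$ that are adjacent on a path. Given $\V$, item $i$ is the only rated item of its block with probability $(1-o(1))n/M$. In that case $j\in P$ and $g_j\ge g_{ij}$. No pseudo item is counted twice, so $\bar g\ge2/k-o(1)$.

Now use the global top rule with probability $\lambda=(k\beta_0-1)/(k-1)$, and the path rule otherwise. Even if the server learns this choice, Lemma~\ref{lem:private} bounds the leakage by $\lambda+(1-\lambda)/k=\beta_0$. The mean gain is at least $\lambda+2(1-\lambda)/k-o(1)$, which has the limit in \eqref{eq:line}.
\end{proof}

\subsection{Construction of the Lift Rule}

Fix $\eps\in(0,1/k)$ and set
\begin{align*}
m=\Big\lfloor\frac M{kn}\Big\rfloor,\quad t=\log n+\Big(\frac2k-\eps\Big)\Lambda,\quad c=\sqrt{\frac{2t}d}.
\end{align*}
Then $t=\Theta(\Lambda)$, $c\to0$, and $m\ge e^\Lambda/(2k)$ for large $M$.

Take $kn$ disjoint \emph{cells} of $m$ \emph{points} each, arranged in $k$ layers of $n$ cells. Select one uniform point from each cell, independently. Let $X_a\in[m]^n$ be the selection in layer $a$, and let $X=(X_a)_{a\in[k]}$. Between the cells of each two layers, draw an independent uniform perfect matching. The union $H$ of these matchings is a random lift of the complete graph $K_k$. It induces a $(k-1)$-regular graph $F$ on the selected points.

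Give each point $i$ a vector $\Z_i\in\mathbb R^d$, and let $\Z$ be the matrix with these rows. Under the \emph{null law} $\PP_0$, all entries are independent standard Gaussians. Under $\PP_F$, the $d$ columns are independent with law $\mathcal N(0,I+cA_F)$, where $A_F$ is the adjacency matrix of $F$. Let $L_F=d\PP_F/d\PP_0$. The \emph{planted law} $\QQ$ draws $(X,H)$ and then $\Z\sim\PP_F$.

\begin{lemma}[Cost of planting]\label{lem:plant}
Uniformly over $a\in[k]$ and $\sigma\in[m]^n$,
\begin{align*}
\KL(\QQ_{\Z\mid X_a=\sigma}\,\|\,\PP_0)=o(n).
\end{align*}
\end{lemma}

\begin{proof}
Let $(X,H)$ and $(X',H')$ be independent copies conditioned on $X_a=X_a'=\sigma$. Let $F$ and $F'$ be their graphs, and let $J=F\cap F'$. The divergence to be bounded is
\begin{align*}
\mathcal K=\E_F\,\E_{\Z\sim\PP_F}\log\E_{F'}L_{F'}(\Z).
\end{align*}

\emph{Step 1: truncation.} Put $Y_{ij}=c\langle\Z_i,\Z_j\rangle$, $\xi=\eps\Lambda/2$ and
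\begin{align*}
\Xi=\sum_{ij\in F}(Y_{ij}-2t-\xi)_+ .
\end{align*}
Under $\PP_F$ and for $ij\in F$, the variable $Y_{ij}$ is a sum of $d$ independent terms. Its mean is $c^2d=2t$, and its fourth central moment is $\mathcal O(c^4d^2)=\mathcal O(\Lambda^2)$. Since $(y-\xi)_+\le y^4/\xi^3$, we get $\E\,\Xi=\mathcal O(n/\Lambda)$.

Always $Y(J)\le(2t+\xi)|J|+\Xi$, and therefore
\begin{align*}
L_{F'}\le e^{\Xi}\,e^{(2t+\xi)|J|}\,L_{F'}\,e^{-Y(J)}.
\end{align*}
The variable $\Xi$ does not depend on $F'$. Taking it out of the logarithm and applying Jensen's inequality gives
\begin{align}\label{eq:trunc}
\mathcal K\le o(n)+\log\E_{F,F'}\big[e^{(2t+\xi)|J|}\,\Psi\big],
\end{align}
where $\Psi=\E_{\PP_0}[L_FL_{F'}e^{-Y(J)}]$.

\emph{Step 2: the Gaussian integral.} Let $W$ be the set of points selected by both $X$ and $X'$. It consists of the $n$ selected points of layer $a$ and of $b$ further points, where
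\begin{align*}
b\sim\mathrm{Bin}((k-1)n,1/m).
\end{align*}
A row outside $W$ appears in at most one of $L_F$ and $L_{F'}$, and it does not appear in $Y(J)$. Integrating out these rows replaces the two densities by their marginals on $W$. The marginal covariances are $I+cA$ and $I+cA'$, where $A$ and $A'$ are the adjacency matrices of the induced graphs $F[W]$ and $F'[W]$.

Neither graph has an edge inside layer $a$. In each graph, each of the $b$ further points has one neighbor in layer $a$. After discarding the points isolated in both graphs, the matrices thus have order at most $3b$ and norm at most $k$. Gaussian integration gives
\begin{align*}
\Psi=\big[\det(I+cA)\det(I+cA')\det R\big]^{-d/2},
\end{align*}
where, with the error measured in operator norm,
\begin{align*}
R&=(I+cA)^{-1}+(I+cA')^{-1}-I+cA_J\\
&=I-c(A+A'-A_J)+c^2(A^2+A'^2)+\mathcal O(c^3).
\end{align*}
In particular, $R$ is positive definite for large $M$.

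Let $f$ and $f'$ be the numbers of edges of $F[W]$ and $F'[W]$. The matrix $A+A'-A_J$ is the adjacency matrix of their union, which has $f+f'-|J|$ edges. Expanding to second order,
\begin{align*}
\log\det(I+cA)&=-c^2f+\mathcal O(c^3b),\\
\log\det(I+cA')&=-c^2f'+\mathcal O(c^3b),\\
\log\det R&=c^2(f+f'+|J|)+\mathcal O(c^3b).
\end{align*}
The implied constants depend only on $k$. Since $dc^3=2tc=o(\Lambda)$, we obtain
\begin{align}\label{eq:psi}
\Psi=\exp\big(-t|J|+o(\Lambda)\,b\big),
\end{align}
uniformly in $F$ and $F'$.

\emph{Step 3: the overlap.} Condition on $X$, $X'$ and $H$. The graph $F[W]$ has $b$ edges that meet layer $a$, and at most $(k-2)b/2$ other edges. Hence $f\le kb/2$.

A uniform perfect matching between two sets of size $n$ contains $r$ given disjoint edges with probability $(n-r)!/n!\le(e/n)^r$. The matchings in $H'$ are independent. So any $r$ given edges of $F[W]$ all lie in $F'$ with probability at most $(e/n)^r$. Put $\omega=e^{t+\xi}=ne^{(2/k-\eps/2)\Lambda}\ge n$. Summing over subsets of the edges of $F[W]$,
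\begin{align*}
\E_{H'}\,\omega^{|J|}\le\Big(1+\frac{e\omega}n\Big)^{kb/2}\le\big(2^ke^{(1-k\eps/4)\Lambda}\big)^b.
\end{align*}
Combine this with \eqref{eq:trunc} and \eqref{eq:psi}. For some $\zeta=e^{(1-k\eps/4+o(1))\Lambda}=o(m)$, we get
\begin{align*}
\mathcal K\le o(n)+\log\E\,\zeta^b\le o(n)+kn\zeta/m=o(n),
\end{align*}
as claimed.
\end{proof}

We use the following two transportation inequalities.
\begin{itemize}[leftmargin=*]
\item (Marton~\cite{marton}.) Let $\nu$ be uniform on $[m]^n$. Any law $\nu'$ on $[m]^n$ has a coupling with $\nu$ whose expected Hamming distance is at most $\sqrt{n\,\KL(\nu'\|\nu)/2}$.
\item (Talagrand~\cite{talagrand}.) Let $\nu$ be a standard Gaussian law in any finite dimension. Any law $\nu'$ has a coupling with $\nu$ whose expected squared Euclidean distance is at most $2\,\KL(\nu'\|\nu)$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:lift}]
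Draw $(X,H,\Z)$ from $\QQ$. Each $X_a$ has the uniform law $\nu$. By Lemma~\ref{lem:plant}, the law of $(X_a,\Z)$ has divergence $o(n)$ from $\nu\otimes\PP_0$. The chain rule then gives
\begin{align*}
\KL(\QQ_{\Z}\|\PP_0)+\E_{\Z}\KL(\QQ_{X_a\mid\Z}\|\nu)=o(n),
\end{align*}
and both terms are nonnegative.

\emph{Correcting the marginals.} For each $a$, apply Marton's coupling conditionally on $\Z$. It produces $\tilde X_a$ that is uniform given $\Z$. By Jensen's inequality, $\tilde X_a$ differs from $X_a$ in $o(n)$ cells in expectation. Next apply Talagrand's coupling to $\Z$, using fresh randomness. It produces $\tilde\Z\sim\PP_0$ with
\begin{align}\label{eq:move}
\E\sum_i\|\Z_i-\tilde\Z_i\|^2=o(n).
\end{align}
Each $\tilde X_a$ is uniform and independent of $(\Z,\tilde\Z)$.

Let $\Pi$ be an independent uniform injection of the points into $[M]$. Set $\V_{\Pi(i)}=\tilde\Z_i/\|\tilde\Z_i\|$, and give the unused items fresh uniform features. Let $S_a$ be the image under $\Pi$ of the points selected by $\tilde X_a$. These sets are disjoint, and each is a uniform $n$-set. Given $(\Pi,\tilde X_a)$, the features are independent and uniform. So we have a layer coupling, and its rule is perfectly private by Lemma~\ref{lem:private}.

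\emph{Similarity.} Fix an edge of $H$, and let $ij$ be the corresponding edge of $F$. We have $c\sqrt d\to\infty$. By Chebyshev's inequality, with probability $1-o(1)$ the vectors $\Z_i$ and $\Z_j$ have norms at least $\sqrt d/2$ and cosine at least $(1-o(1))c$.

Call the edge \emph{bad} if this event fails, if $\tilde X$ differs from $X$ in either of its cells, or if either of its two rows moves by more than $1$. Since $H$ is $(k-1)$-regular, the bounds above and \eqref{eq:move} show that the expected number of bad edges is $o(n)$.

On any other edge, each normalized vector moves by at most $4/\sqrt d=o(c)$. The two corresponding items thus have $w$-value at least $(1-o(1))t$. Their gain is at least $2/k-2\eps$ for large $M$.

The cell of each pseudo item has an edge of $H$ to the rated layer $a^*$, and different pseudo items use different edges. Hence only $o(n)$ pseudo items have $g_j<2/k-2\eps$, in expectation. Letting $\eps\to0$ slowly enough, we obtain a perfectly private rule with
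\begin{align*}
\E\,\frac1{|P|}\sum_{j\in P}(2/k-g_j)_+\to0 .
\end{align*}
Theorem~\ref{thm:tradeoff} gives $\bar g\le2/k+o(1)$. The identity $|y|=y+2(-y)_+$ with $y=g_j-2/k$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cosine}]
By \eqref{eq:gain}, $w_j\le\log n+\Lambda g_j+(w_j-\log M)_+$. Fewer than $nM$ pairs join $S$ to an unrated item, so \eqref{eq:tail1} gives
\begin{align*}
\E\sum_{j\in P}(w_j-\log M)_+\le nM\int_{\log M}^\infty e^{-y}\,dy=n.
\end{align*}
By Jensen's inequality, $\bar s\le\sqrt{\frac2d(\log n+\Lambda\bar g+1)}$. If $\beta\le1/k+o(1)$, Theorem~\ref{thm:attack} gives $\bar g\le2/k+o(1)$. This proves the upper bound.

Under the lift rule, $s_j\ge(1-o(1))s^*$ outside an expected $o(1)$ fraction of $P$. By \eqref{eq:tail1}, $\E\max_{i\ne j}\langle\V_i,\V_j\rangle^2=\mathcal O(\log M/d)$. By the Cauchy--Schwarz inequality, the exceptional items change the mean by $o(s^*)$.
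\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:blocks}]
We may assume that $\eps<1-\gamma$. Call a pair \emph{weak} if $w_{ij}\le(2/k+\eps)\log M$. Apply Lemma~\ref{lem:moment} to $K_k$ with a small fixed $\theta$. The expected number of $k$-sets without a weak pair, counted on $\mathcal E_0$, is
\begin{align*}
\mathcal O\Big(M^{k-(1-\theta)\left(k-1+\eps\binom k2\right)}\Big)=o(M).
\end{align*}
So with probability $1-o(1)$, in every partition all but $o(M)$ blocks contain a weak pair. By \eqref{eq:tail1} and the Chernoff bound, with probability $1-o(1)$ every item $j$ also has at most $2M^{1-\gamma-\eps}$ items $l$ with $w_{jl}>(\gamma+\eps)\log M$.

Fix such a catalog and any partition. There are at least $(2-o(1))M/k$ ordered weak pairs $(i,j)$ within blocks. For each of them, $i\in S$ with probability $n/M$. Given this, the chance that another rated item lies in the block or among those items $l$ is at most
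\begin{align*}
\frac{n(k+2M^{1-\gamma-\eps})}{M-1}=o(1).
\end{align*}
If this does not happen, $j$ is a pseudo item that satisfies the stated bound. No item is counted twice, so the expected number of such items is at least $(2-o(1))n/k$. Divide by $(k-1)n$.
\end{proof}

\section{Numerical results}

Table~\ref{tab:values} evaluates the limits for $k=4$, that is, three pseudo items per rated item. It shows the similarity that a rule can guarantee to almost all pseudo items, relative to the level $\sqrt{2\log M/d}$ of the top rules. With $\gamma=\log n/\log M$, this ratio is at most $\sqrt\gamma$ for random selection and at most $\sqrt{\max\{\gamma,2/k\}}$ for block rules. It equals $\sqrt{\gamma+2(1-\gamma)/k}$ for the lift rule.

The first two rows use the catalog sizes and mean profile sizes of the MovieLens datasets in~\cite{fedrecplus}. The entries only evaluate the asymptotic formulas. We ran no experiments, and learned features need not satisfy Assumption~\ref{as:features}.

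\begin{table}[t]
\caption{Limiting relative similarity of perfectly private rules, $k=4$.}\label{tab:values}
\centering
\begin{tabular}{rrc|ccc}
\toprule
$M$ & $n$ & $\gamma$ & Random & Block & Lift (optimal)\\
\midrule
$1682$ & $106$ & $0.63$ & $\le0.793$ & $\le0.793$ & $0.902$\\
$3952$ & $166$ & $0.62$ & $\le0.786$ & $\le0.786$ & $0.899$\\
$10^6$ & $100$ & $0.33$ & $\le0.578$ & $\le0.708$ & $0.816$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion and future works}

For random high-dimensional features and a uniform rated set, we determined how far similarity-based pseudo items can be pushed. The optimal mean gain is linear in the leakage, and the rule of FedRec+ lies at the end where a rated item is exposed with probability tending to one. Under perfect privacy the optimal cosine similarity is \eqref{eq:sstar}, and random lifts give it to almost every pseudo item.

Several questions remain open. We do not know a polynomial-time sampler for the lift rule. At intermediate leakage we determined the optimal mean gain, but not the optimal mean cosine. Our private rules use the uniform prior, and their guarantee does not cover a server that already knows some rated items. Finally, when $d=\Theta(\log M)$ the cubic terms behind \eqref{eq:psi} are no longer negligible, and graphs with short cycles may do better than random lifts.

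\end{document}
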